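# On the fluctuations of the risk of high-dimensional ridge-regularized robust regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** El Karoui showed that, for elliptical-like predictors and $p/n$ tending to a positive limit, the error $\|\widehat\beta-\beta_0\|$ of a ridge-regularized robust regression estimator converges to the solution $r$ of a system of two equations. We refine this law of large numbers into a second-order expansion. Up to $o(n^{-1/2})$, the difference $\|\widehat\beta-\beta_0\|^2-r^2$ is the sum of an explicit bias and a Gaussian fluctuation of size $n^{-1/2}$ with explicit variance. The bias comes from the skewness of the predictors and can dominate the fluctuation. We also show that the normal approximation around the mean holds whatever the geometry of the predictors: it requires only moment bounds on their one-dimensional projections. The errors need no moments.

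**Keywords** Robust regression · High-dimensional inference · Central limit theorem · Leave-one-out · Stein's method

**Mathematics Subject Classification** Primary 60F05; Secondary 62E20

## 1 Introduction

Given responses $Y_i=X_i^\top\beta_0+\epsilon_i$, convex losses $\rho_i$ and $\tau>0$, the ridge-regularized robust regression estimator is
$$\widehat\beta=\operatorname{argmin}_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho_i(Y_i-X_i^\top\beta)+\frac\tau2\|\beta\|^2.\tag{1}$$
In fixed dimension, the theory going back to Huber [12] provides both a limit for such estimators and a normal approximation around it. When $p/n$ has a positive limit, the risk $\|\widehat\beta-\beta_0\|^2$ converges to a constant determined by two nonlinear equations [8, 10, 20]. Much less is known about its fluctuations.

Our starting point is Theorem 2.1 of El Karoui [9]. It allows heavy-tailed errors and predictors $X_i=\lambda_i\mathcal X_i$, where $\mathcal X_i$ has independent entries. It asserts that the variance of the risk tends to zero and that $\|\widehat\beta-\beta_0\|$ converges in probability to the solution $r$ of the equations. Its proof bounds the variance by $\mathrm{polyLog}(n)/n$ and gives no rate for the convergence to $r$.

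Later work has mostly enlarged the class of models for which the limit is known. Han and Shen [11] treat non-smooth losses and independent entries with a little more than six moments. Montanari and Saeed [17] prove universality for predictors with nearly Gaussian projections. Heavy-tailed predictors are studied in [1, 18], and non-Gaussian predictors with dependent entries in [22, 23]. For Gaussian predictors, Li and Wei [14] obtain polynomial rates, slower than $n^{-1/2}$. None of these results resolves the scale on which the risk fluctuates. Central limit theorems are available for linear functionals of $\widehat\beta$ [4, 9, 16], and for the risk of least squares [15], where the estimator has a closed form. We know of no limit theorem for the fluctuations of the risk that covers non-quadratic losses with non-Gaussian predictors.

We prove two such theorems. The first, in the model of [9], identifies the limiting variance and a bias term. It shows that $r$, which does not depend on the law of the entries of $\mathcal X_i$, is in general the wrong centering at scale $n^{-1/2}$. The second drops all structure on the predictors.

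The first-order leave-one-out approximations below are those of [9, 10]. Deriving Gaussian limits from such approximations is an idea from spin glass theory [6, 19]. Controlling conditional variances by second differences follows Chatterjee [5], and our Edgeworth expansion follows Barbour [3].

## 2 Results

We establish:

1. an expansion of the risk with error $o(n^{-1/2})$, for elliptical-like predictors;
2. a variance bound of order $1/n$ and a normal approximation, for general predictors.

### 2.1 Preliminaries and technical assumptions

Write $\psi_i=\rho_i'$ and $\mathrm{prox}(c\rho_i)=(\mathrm{Id}+c\psi_i)^{-1}$. The letters $Z,Z_1,Z_2$ denote standard normal variables, independent of each other and of the data.

**General assumptions**

- **G1** $\tau>0$ is fixed, $p=O(n)$ and $\|\beta_0\|$ is bounded. The $\rho_i$ belong to a fixed finite set of convex functions, with $\psi_i$ bounded and $\psi_i'$ bounded and Lipschitz.
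- **G2** The pairs $(X_i,\epsilon_i)$ are independent. For each $k$, $\mathbf E|X_i^\top y|^k$ is bounded uniformly in $n$, $i$ and unit vectors $y$.
- **G3** Either the $\psi_i''$ exist and are uniformly continuous, or the $\epsilon_i$ form a tight family and have uniformly bounded conditional densities given $X_i$.

**Elliptical-like model**

- **E1** $X_i=\lambda_i\mathcal X_i$, and all the $\mathcal X_i,\lambda_i,\epsilon_i$ are independent. The $\mathcal X_i$ are identically distributed. Their entries are independent, with mean 0, variance 1 and uniformly bounded moments of each order.
- **E2** The triplets $(\rho_i,\mathcal L(\lambda_i),\mathcal L(\epsilon_i))$ come from a fixed finite list, and their frequencies converge. Each $\lambda_i$ has all moments and $\mathbf E\lambda_i^2=1$. Each $\epsilon_i$ has a density of bounded variation. Also $\operatorname{sign}\psi_i(x)=\operatorname{sign}x$.
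- **E3** $p/n$ has a positive limit, $\|\beta_0\|$ converges, and $\|\beta_0\|_\infty=O(n^{-\mathsf e})$ for some $\mathsf e\in(1/4,1/2]$.

E1 and E2 imply G2 (by Rosenthal's inequality) and G3.

**Example** The errors may be Cauchy, the loss may be the smoothed Huber function of [9], and the entries of $\mathcal X_i$ may be standardized Bernoulli or exponential variables.

### 2.2 Results and proof strategy

#### 2.2.1 Second-order characterization of the risk

Put $\kappa=p/n$ and $s=\|\beta_0\|$. For variables $V_i$ indexed by the observations, write $\langle V\rangle=\frac1n\sum_i\mathbf EV_i$. Define
$$U_i(h,c)=-\lambda_i\psi_i\big(\mathrm{prox}(c\lambda_i^2\rho_i)(\epsilon_i-\lambda_ih)\big),\qquad U_i'=\partial_hU_i,\tag{2}$$
and set $\xi(R,c)=\langle U'(\sqrt RZ,c)\rangle$ and $\nu(R,c)=\langle U(\sqrt RZ,c)^2\rangle$. The system (4) of [9], taken at the current values of $\kappa$, $s$ and the frequencies, reads
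$$c\,\big(\tau+\xi(r^2,c)\big)=\kappa,\qquad \kappa^2r^2=\kappa c^2\nu(r^2,c)+\tau^2s^2c^2.\tag{3}$$

All our constants are computed from its solution $(r,c)$. With $\mathrm{He}_j$ the monic Hermite polynomials, let
$$\mathsf u_{k,j}=r^{-j}\big\langle \mathrm{He}_j(Z)\,U(rZ,c)^k\big\rangle .$$
This is the Gaussian average of $\partial_h^j(U^k)$. Let
$$J=\begin{pmatrix}\frac12\mathsf u_{1,3}&\frac{\kappa}{c^2}-\frac12\mathsf u_{2,2}\\[2pt] \frac{\kappa}{c^2}-\frac12\mathsf u_{2,2}&\frac23\mathsf u_{3,1}-\frac{2\kappa r^2}{c^3}\end{pmatrix},\qquad \binom\alpha\gamma=J^{-1}\binom10,\tag{4}$$
$$\theta=\frac{\tau c}\kappa,\qquad \sigma^2=r^2-\theta^2s^2=\frac{c^2\nu(r^2,c)}\kappa,\qquad \zeta=\frac\gamma c(r^2+\theta^2s^2)-\alpha .$$

For the variance, take $\ell=sZ_1$ and $h=-\theta\ell+\sigma Z_2$, evaluate $U_i$ and $U_i'$ at $(h,c)$, and put
$$\Phi_i=\gamma U_i^2-\frac\gamma c(h-\theta\ell)U_i,\qquad \varsigma^2=\frac1n\sum_{i=1}^n\operatorname{cov}\Big(\Phi_i+\zeta U_i',\ \Phi_i+\frac\zeta\sigma Z_2U_i\Big).\tag{5}$$

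For the bias, let $\mu_j=\mathbf E\mathcal X_1(j)^3$ and
$$s_3=\sum_{j=1}^p\mu_j\beta_0(j)^3,\qquad s_1=\frac1p\sum_{j=1}^p\mu_j\beta_0(j),$$
$$\begin{aligned}\mathsf A&=\theta^3\Big[\tfrac16(\alpha\mathsf u_{1,4}-\gamma\mathsf u_{2,3})+\tfrac\gamma c\mathsf u_{1,2}\Big],\\ \mathsf B&=\theta\Big[\tfrac{\sigma^2}2(\alpha\mathsf u_{1,4}-\gamma\mathsf u_{2,3})+\big(\tfrac{2\gamma\sigma^2}c-\zeta\big)\mathsf u_{1,2}-2\gamma\mathsf u_{2,1}-\tfrac{c\alpha}2\mathsf u_{2,3}+\tfrac{2c\gamma}3\mathsf u_{3,2}\Big].\end{aligned}\tag{6}$$

**Theorem 2.1** *Assume G1 and E1–E3. For large $n$, system (3) has exactly one solution in $(0,\infty)^2$, and $J$ is invertible. The numbers $r,c,\mathsf A,\mathsf B,\varsigma^2$ converge; call $\varsigma_\infty^2$ the limit of the last. Then*
$$W=\sqrt n\,\Big(\|\widehat\beta-\beta_0\|^2-r^2-\mathsf As_3-\mathsf Bs_1\Big)\ \Longrightarrow\ \mathcal N(0,\varsigma_\infty^2),$$
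*with $\mathbf EW\to0$ and $\mathbf EW^2\to\varsigma_\infty^2$. If the error densities are symmetric and unimodal, as in [9], then $\varsigma_\infty>0$.*

Since $s_1=O(n^{-1/2})$, the two assertions of [9, Theorem 2.1] become
$$n\operatorname{var}\big(\|\widehat\beta-\beta_0\|^2\big)\to\varsigma_\infty^2,\qquad \Big\|\,\|\widehat\beta-\beta_0\|^2-r^2\Big\|_{L_2}=O\big(n^{-1/2}+\|\beta_0\|_3^3\big).$$
Neither term of the last bound can be removed; see Sect. 2.3.2.

#### 2.2.2 Predictors with arbitrary geometry

**Theorem 2.2** *Assume G1–G3. Let $\Sigma$ be a deterministic symmetric matrix of bounded operator norm, and put*
$$\mathcal R=(\widehat\beta-\beta_0)^\top\Sigma(\widehat\beta-\beta_0),\qquad W=\sqrt n(\mathcal R-\mathbf E\mathcal R),\qquad \mathsf v_n^2=\mathbf EW^2.$$
*Every moment of $W$ is bounded in $n$. For every $\chi$ with bounded second and third derivatives,*
$$\mathbf E\chi(W)-\mathbf E\chi(\mathsf v_nZ)\to0 .$$
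*In particular $W/\mathsf v_n\Rightarrow\mathcal N(0,1)$ if $\liminf\mathsf v_n>0$. If the $\psi_i$ have four bounded derivatives, the displayed difference is $O(n^{-1/2+\delta})$ for every $\delta>0$.*

Here the entries of $X_i$ may be dependent, neither $\|X_i\|$ nor any other quadratic form has to concentrate, and $\epsilon_i$ may depend on $X_i$.

#### 2.2.3 Organization of the proof

*First step.* We compute, up to $o(1)$, the change in $n\mathcal R$ caused by one observation (Appendix 2). The quadratic term of the leave-one-out expansion contributes at leading order. Removing a second observation shows that the conditional variances of the associated martingale are asymptotically deterministic. This gives Theorem 2.2 (Appendix 3).

*Second step.* In the elliptical-like model, three exact identities show that the risk solves (3) up to a noise term, which is an average over the observations. We linearize in this noise (Appendix 4).

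*Third step.* We compute the conditional mean of each summand up to $o(n^{-1/2})$, using the first three moments of the coordinates of $\widehat\beta$ (Appendix 5). Stein's characterization of the normal law then gives Theorem 2.1 (Appendix 6).

Appendix 7 contains three lemmas that do not depend on the rest.

### 2.3 Discussion of assumptions and results

#### 2.3.1 Comparison with the assumptions of [9]

The conditions on the losses and on $\beta_0$ are those of [9]. We do not use its concentration assumption on $\mathcal X_i$. Its differentiable, symmetric, unimodal error densities have bounded variation. Its polylogarithmic bound on $\max_i|\lambda_i|$ gives $P(|\lambda|>K\log^Kn)=O(1/n)$, and hence all moments, for each of its finitely many laws that has positive limiting frequency. Apart from laws of $\lambda_i$ with vanishing frequency, Theorem 2.1 therefore requires nothing beyond [9, Sect. 2.1].

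#### 2.3.2 When is the bias present?

The bias vanishes if all $\mu_j=0$. It also vanishes if the losses are even and the errors symmetric, since then $\mathsf u_{k,j}=0$ for odd $k+j$.

It does not vanish in general, even under the assumptions of [9]. Take $\lambda_i=1$, $s=1$, one loss and Cauchy errors. Let $\varphi$ be the density of $\epsilon_1+Z$. As $\tau\to\infty$, (3) and (4) give $c\sim\kappa/\tau$, $r\to1$, $\alpha\sim2/\tau$ and $\gamma\sim\kappa/\tau^2$. Hence
$$\tau\mathsf A\to-\int\psi\,\big(\varphi''+\tfrac13\varphi''''\big).$$
No density solves $\varphi''+\varphi''''/3=0$. So the limit is non-zero when $\psi$ is $\tanh$ plus a suitable small smooth bump, and then $\mathsf A\neq0$ for large $\tau$. If $\mu_j=\mu\ne0$ and $\beta_0$ has $\lfloor n^{2\mathsf e}\rfloor$ equal non-zero entries, with $\mathsf e<1/2$, the risk differs from $r^2$ by a quantity of exact order $n^{-\mathsf e}\gg n^{-1/2}$.

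#### 2.3.3 Limitations

G2 cannot be replaced by a bound on second moments. Take $p=1$, $\beta_0=1$ and one loss, and let $X_i=\sqrt n$ with probability $1/n$ and $X_i=0$ otherwise. With i.i.d. errors independent of the predictors, $\sqrt n\widehat\beta$ converges in law to $\psi(\infty)/\tau$ times a Poisson variable, so the risk has Poisson fluctuations.

Theorem 2.2 does not identify $\mathbf E\mathcal R$ or $\mathsf v_n$. Like [9], and unlike the first-order results of [11], our theorems do not cover the unsmoothed Huber loss or the absolute loss.

## 3 Conclusion

For independent observations with bounded moments of projections, the risk of (1) is approximately normal at scale $n^{-1/2}$, whatever the geometry of the predictors. In the elliptical-like model, the limiting variance depends on the $\lambda_i$ but not on the law of the entries of $\mathcal X_i$. That law enters only through the centering, by the two sums $s_3$ and $s_1$.

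## Appendix 1: Notations and preliminary bounds

For deterministic $a_n>0$, we write:

- $V=O_L(a_n)$ if $\|V\|_{L_k}/a_n$ is bounded for every $k$;
- $V=o_L(a_n)$ if $\|V\|_{L_k}/a_n\to0$ for every $k$;
- $V\prec a_n$, or $V=O_\prec(a_n)$, if $V=O_L(n^\delta a_n)$ for every $\delta>0$.

These bounds are always uniform in the indices. They can be added and multiplied, and they survive conditional expectation. The relation $\prec$ also survives maxima over polynomially many indices. A variable that is $O_L(1)$ and tends to zero in probability is $o_L(1)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The letter $K$ denotes constants.

Let $V$ be a function of $n$ independent variables, and let $V^{(i)}$ not involve the $i$th. The Efron–Stein inequality states that $\operatorname{var}V\le\sum_i\mathbf E(V-V^{(i)})^2$. By Burkholder's inequality, $V-V^{(i)}=O_L(a_n)$ implies $V-\mathbf EV=O_L(a_n\sqrt n)$.

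Write $X_i=\sqrt n\lambda_ix_i$, with $\lambda_i=1$ for Theorem 2.2 and $x_i=\mathcal X_i/\sqrt n$ for Theorem 2.1. Put $f_i(t)=\rho_i(\epsilon_i-\lambda_it)$ and $b=\sqrt n\beta_0$. Then $w=\sqrt n(\widehat\beta-\beta_0)$ minimizes
$$F(w)=\sum_lf_l(x_l\cdot w)+\frac\tau2\|w+b\|^2 .$$
Let $A$ be the matrix with rows $x_l^\top$, and define
$$t=Aw,\quad D=\operatorname{diag}\big(f_l''(t_l)\big),\quad Q=(\tau+A^\top DA)^{-1},\quad G=w^\top\Sigma w,\quad v=Q\Sigma w,\quad g=Av .$$
We use the same letters when the sum in $F$ runs over a subset of the observations. All proofs allow $\tau$ to be a sequence with a positive limit.

By strong convexity, every $w_1$ satisfies
$$\|w-w_1\|\le\|\nabla F(w_1)\|/\tau.\tag{7}$$
The variable $\Lambda_i=K(1+|\lambda_i|)^5=O_L(1)$ bounds $f_i'$, $f_i''$ and the Lipschitz constant of $f_i''$. The function (2) is the solution of $U=f'(h-cU)$, so
$$U'=\frac{f''(h-cU)}{1+cf''(h-cU)},\qquad \partial_cU=-UU'.\tag{8}$$
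Thus $U$ and its gradient are bounded and Lipschitz on $\mathbb R\times[0,\infty)$, with constants polynomial in $|\lambda|$.

If $y$ is independent of $x_i$ and $\|y\|=O_L(1)$, then $x_i\cdot y=O_L(n^{-1/2})$. Moreover,
$$\|x_i\|=O_L(1),\qquad \|w\|=O_L(\sqrt n),\qquad \|A\|\prec1.\tag{9}$$
The first bound holds because $p=O(n)$. For the second, use (7) with $w_1=0$. Each vector $f_l'(0)x_l$ has a mean of norm $O(n^{-1/2})$, and the centered sum is $O_L(\sqrt n)$ by independence. For the third, truncate at $\|x_l\|\le n^\delta$ and use the matrix Chernoff bound [21]: independent positive semidefinite $p\times p$ matrices $V_l$ with $\|V_l\|\le L$ and $\|\sum\mathbf EV_l\|\le\mu$ satisfy $P(\|\sum V_l\|\ge y)\le p(e\mu/y)^{y/L}$ for $y\geq e\mu$.

## Appendix 2: Leaving out an observation

Fix a subset of the observations, called the *base*, and add one more observation $(x,f)$. Unmarked letters refer to the base, and a superscript $+$ to the enlarged problem. Put
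$$h=x\cdot w,\quad q=x^\top Qx,\quad u=U(h,q),\quad z=AQx,\quad \delta=A(w^+-w),\quad t^+=x\cdot w^+,\quad u^+=f'(t^+).$$
By independence, $z_l=O_L(n^{-1/2})$, while $h$ and $x\cdot v$ are $O_L(1)$.

**Lemma 3.1** *We have*
$$\|w^+-w+uQx\|\prec n^{-1/2}.\tag{10}$$
*For any subset of the observations, $t_l=O_L(1)$, $g_l=O_L(1)$ and $\|Qx_l\|_\infty\prec n^{-1/2}$.*

*Proof* Since $u=f'(h-qu)$, Taylor's formula gives $\nabla F^+(w-uQx)=A^\top y$ with $|y_l|\le\Lambda_lu^2z_l^2$. So (10) follows from (7) and (9). Consequently
$$\|\delta+uz\|\prec n^{-1/2},\qquad\|\delta\|_\infty\prec n^{-1/2},\qquad \sum_l|\delta_l^2-u^2z_l^2|\prec n^{-1/2}.\tag{11}$$
Also $t^+=h-qu+O_\prec(n^{-1/2})=O_L(1)$ and $u^+=u+O_\prec(n^{-1/2})$.

Any observation can be regarded as the added one, so it remains to study $Q^+x$. Let $\bar D=\operatorname{diag}(f_l''(t_l+\delta_l))$, $B=A^\top(\bar D-D)A$ and $\bar Q=(Q^{-1}+B)^{-1}$. Then $\|B\|\prec n^{-1/2}$ and $\|B\|_F\prec1$. With $\bar q=x^\top\bar Qx$,
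$$Q^+x=\frac{\bar Qx}{1+f''(t^+)\bar q},\qquad \bar Q=Q-QBQ+QBQB\bar Q.\tag{12}$$
This gives $\|Q^+x\|_\infty\prec n^{-1/2}$. Together with (11) and $\|g\|\prec\sqrt n$, it also gives
$$|x^\top Q^+\Sigma w^+|\le|x^\top\bar Q\Sigma w|+O_L(1)\le |u|\sum_l\Lambda_lz_l^2|g_l|+O_L(1).$$
Given the base, the $L_k$ norm of the last sum is at most $K\|v\|\Theta/n$, where
$$\Theta=\sup_{\|y\|\le1}\sum_l|x_l^*\cdot y|,\qquad x_l^*=\Lambda_l\|x_l\|^2x_l .$$
Symmetrization and the contraction principle [13, Theorem 4.12] give, with independent random signs,
$$\|\Theta\|_{L_k}\le\sup_{\|y\|\le1}\sum_l\mathbf E|x_l^*\cdot y|+4\,\Big\|\,\big\|\textstyle\sum_l\pm x_l^*\big\|\,\Big\|_{L_k}=O(\sqrt n).$$
As $\|v\|=O_L(\sqrt n)$, the sum is $O_L(1)$. □

Subtracting the two first-order conditions gives the exact identity
$$w^+-w=-u^+Qx-QA^\top e,\qquad e_l=f_l'(t_l+\delta_l)-f_l'(t_l)-f_l''(t_l)\delta_l.\tag{13}$$

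To expand $e_l$ we need a substitute for $f_l'''$. Let $\eta=n^{-\delta_0}$, where $\delta_0\in(0,1/4)$ is a small absolute constant, fixed in Appendix 3. Let $\tilde\rho_l$ be the convolution of $\rho_l$ with a smooth compactly supported density at scale $\eta$, and define $\tilde\psi_l$ and $\tilde f_l$ from it. Put $T_l=\tilde f_l'''(t_l)$, so that $|T_l|\le\Lambda_l$.

In the *smooth case*, where the $\psi_l$ have four bounded derivatives, we take instead $\tilde\rho_l=\rho_l$ and $\eta=1$. The next lemma then holds with $\omega_l=0$.

**Lemma 3.2** *There are $\omega_l=o_L(1)$, functions of the base, such that for all real $y$,*
$$|f_l''(t_l+y)-f_l''(t_l)-T_ly|\le\Lambda_l|y|\,(\omega_l+|y|/\eta).\tag{14}$$
*In particular $|e_l-\frac12T_l\delta_l^2|\le\Lambda_l\delta_l^2(\omega_l+|\delta_l|/\eta)$.*

*Proof* Let $\omega_l$ be the value, at the residual $\hat\epsilon_l=\epsilon_l-\lambda_lt_l$, of the function
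$$a\mapsto\sup_{0<|y|\le\eta}\Big|\frac{\psi_l'(a+y)-\psi_l'(a)}y-\tilde\psi_l''(a)\Big|.$$
Then (14) holds. This function is bounded. It tends to zero wherever $\psi_l'$ is differentiable, hence almost everywhere, and it does so uniformly under the first alternative of G3.

Under the second alternative, note that
$$\partial\hat\epsilon_l/\partial\epsilon_l=1-D_{ll}\,x_l^\top Qx_l\ge(1+\Lambda_l\|x_l\|^2/\tau)^{-1}.$$
So the $\hat\epsilon_l$ have uniformly bounded densities. They are tight by Lemma 3.1, and dominated convergence concludes. □

**Lemma 3.3** *Let $M=Q\big(\Sigma-A^\top\operatorname{diag}(T_lg_l)A\big)Q$. Then*
$$G^+-G=-2u\,x\cdot v+u^2\,x^\top Mx+o_L(1)=O_L(1).\tag{15}$$
*In the smooth case the error is $O_\prec(n^{-1/2})$. Furthermore, $b\cdot(w^+-w)\prec1$ and $\operatorname{tr}Q^+-\operatorname{tr}Q=o_L(\sqrt n)$.*

*Proof* Write $G^+-G=2w^\top\Sigma(w^+-w)+(w^+-w)^\top\Sigma(w^+-w)$. Using (13) in the first term and (10) in the second,
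$$G^+-G=-2u\,x\cdot v-2g\cdot e+u^2x^\top Q\Sigma Qx+O_\prec(n^{-1/2}).$$
By Lemma 3.2 and (11),
$$\Big|2g\cdot e-u^2\sum_lT_lg_lz_l^2\Big|\le2u^2\sum_l\Lambda_l|g_l|z_l^2\omega_l+O_\prec(\eta^{-1}n^{-1/2}).$$
Because $g_l=O_L(1)$, the right side is $o_L(1)$ and $\sum_lT_lg_lz_l^2=O_L(1)$. This proves (15).

By (10), $y\cdot(w^+-w)\prec1$ for every function $y$ of the base with $\|y\|\prec\sqrt n$. This applies to $y=b$.

Finally, $|\operatorname{tr}Q^+-\operatorname{tr}\bar Q|\le1/\tau$, and (12) gives
$$\operatorname{tr}\bar Q-\operatorname{tr}Q=-\sum_l(\bar D-D)_{ll}\|Qx_l\|^2+O_\prec(1).$$
Insert (14). The linear part has the form $y\cdot(w^+-w)$ just considered, and the remainder is $o_L(\sqrt n)$ by (11). □

## Appendix 3: Leaving out two observations, and proof of Theorem 2.2

Since $G=n\mathcal R$, the moment bounds follow from (15) and Burkholder's inequality.

Define $\tilde Q,\tilde v,\tilde g,\tilde M$ like $Q,v,g,M$, with $\tilde f_l''(t_l)$ in place of $f_l''(t_l)$. The vector $w$ is unchanged. For an observation $\mathsf o=(x,f)$ outside the base, put
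$$\mathcal D(\mathsf o)=-2U\,x\cdot\tilde v+U^2x^\top\tilde Mx,\qquad U=U(x\cdot w,\ x^\top\tilde Qx).$$
We have $\|\tilde Q-Q\|\prec\eta$ and $\|\tilde g-g\|\prec\eta\sqrt n$. The analogue of (12), in which again $\|B\|\prec n^{-1/2}$, gives $\|\tilde g\|_\infty\prec1$. Since $\sum_l|\tilde g_l-g_l|z_l^2\prec\eta$, the main term of (15) equals $\mathcal D(\mathsf o)+O_\prec(\eta)$. In the smooth case the two coincide.

Now enlarge the base by an observation $(x_j,f_j)$ other than $\mathsf o$, and write $\Delta$ for the resulting increments. Let $\prec'$ mean $\prec$ up to a factor $\eta^{-K}$, with $K$ an absolute constant. Let $\mathbf E_{\mathsf o}$ denote integration over $\mathsf o$ alone.

**Lemma 3.4** *Let $\varphi\prec1$ be a function of $\mathsf o$ and the base. Then*
$$\Delta\mathcal D(\mathsf o)\prec'n^{-1/2},\qquad \mathbf E_{\mathsf o}[\varphi\,\Delta\mathcal D(\mathsf o)]\prec'n^{-1}.\tag{16}$$

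*Proof* Call a matrix *admissible* if it is a function of the base and has norm $\prec'1$.

*Vectors.* Call a vector *linear* if it is a sum of boundedly many terms $aLx_j$, with $a\prec'1$ a scalar and $L$ admissible, plus a vector of norm $\prec'n^{-1/2}$. A linear vector has norm $\prec'1$. Its inner product with a unit vector that does not involve observation $j$ is $\prec'n^{-1/2}$. In particular, so are its entries.

By (10), $\Delta w$ and $A\Delta w$ are linear. By Taylor's formula, so are the vectors $(\Delta T_l)_l$ and $d=(\Delta\tilde f_l''(t_l))_l$, indexed by the base. Next,
$$\tilde Q^{-1}\Delta\tilde v=\Sigma\Delta w-A^\top\operatorname{diag}(d)A\tilde v^+-\tilde f_j''(t_j^+)(x_j\cdot\tilde v^+)\,x_j .$$
As $\|\tilde g^+\|_\infty\prec1$, this gives $\|\Delta\tilde v\|\prec'1$. Replacing $A\tilde v^+$ by $\tilde g$ in the display therefore costs $\prec'n^{-1/2}$ in norm. So $\Delta\tilde v$ is linear, and hence so is $(\Delta(T_l\tilde g_l))_l$.

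*Matrices.* Call a matrix *simple* if it is a sum of boundedly many terms $L_1\operatorname{diag}(y)L_2$, with $L_1,L_2$ admissible and $y$ linear, plus a matrix $N$ with $\|N\|_*\prec'1$. Simple matrices have Frobenius norm $\prec'1$. They remain simple when multiplied by admissible matrices. A product with two simple factors, and other factors of norm $\prec'1$, has nuclear norm $\prec'1$.

By the previous paragraph, the increments of $\tilde Q^{-1}$ and of $\sum_lT_l\tilde g_lx_lx_l^\top$ are simple. The second-order resolvent identity and the product rule now show that $\Delta\tilde Q$ and $\Delta\tilde M$ are simple.

*Conclusion.* Let $y$ be linear. Then $x\cdot y\prec'n^{-1/2}$. The vector $\mathbf E_{\mathsf o}[\varphi x]$ is a function of the base of norm $\prec n^{-1/2}$, so $\mathbf E_{\mathsf o}[\varphi\,x\cdot y]\prec'n^{-1}$.

Likewise, $x^\top L_1\operatorname{diag}(y)L_2x\prec'n^{-1/2}$. Its integral against $\varphi$ is the inner product of $y$ with the diagonal of $L_2\mathbf E_{\mathsf o}[\varphi xx^\top]L_1$. That diagonal has norm $\prec'n^{-1/2}$, because $\|\mathbf E_{\mathsf o}[\varphi xx^\top]\|\prec n^{-1}$. So the integral is $\prec'n^{-1}$. Finally, $x^\top Nx\prec'n^{-1}$, by the singular value decomposition and the independence of $x$ and $N$.

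Thus (16) holds with $\mathcal D$ replaced by any of $x\cdot w$, $x\cdot\tilde v$, $x^\top\tilde Qx$ and $x^\top\tilde Mx$. Expand $\mathcal D$ to first order in these four variables. The coefficients are $\prec1$ and can be absorbed into $\varphi$. The remainder is $\prec'n^{-1}$, since $\nabla U$ is Lipschitz. □

*Proof of Theorem 2.2* Let $\mathbf E_i$ denote conditioning on the first $i$ observations, and put $d_i=(\mathbf E_i-\mathbf E_{i-1})G=O_L(1)$. Fix $i$, and take as base all observations but the $i$th. Let $V$ be the function $\mathsf o\mapsto\mathbf E_{i-1}\mathcal D(\mathsf o)$, centered and viewed as an element of $L_2$ of the law of observation $i$. By Lemma 3.3,
$$\mathbf E_{i-1}d_i^2=\|V\|^2+o_L(1).$$
For $j<i$, define $V^{(j)}$ in the same way with observation $j$ also removed. Lemma 3.4 with $\varphi=V^{(j)}(\mathsf o)$ gives
$$\|V\|^2-\|V^{(j)}\|^2=2\,\mathbf E_{\mathsf o}\big[V^{(j)}(V-V^{(j)})\big]+\|V-V^{(j)}\|^2\prec'n^{-1}.$$
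By the Efron–Stein inequality, $\operatorname{var}\|V\|^2\prec'n^{-1}$. This tends to zero if $\delta_0$ is small enough. Hence $\mathbf E|\mathbf E_{i-1}d_i^2-\mathbf Ed_i^2|\to0$, uniformly in $i$. In the smooth case the same argument gives the bound $O_\prec(n^{-1/2})$.

Replace $d_n,d_{n-1},\dots,d_1$, one at a time, by independent centered normal variables of variances $\mathbf Ed_i^2$. Taylor's formula yields
$$|\mathbf E\chi(W)-\mathbf E\chi(\mathsf v_nZ)|\le\frac{\|\chi''\|_\infty}{2n}\sum_i\mathbf E|\mathbf E_{i-1}d_i^2-\mathbf Ed_i^2|+\frac{K\|\chi'''\|_\infty}{n^{3/2}}\sum_i\mathbf E|d_i|^3 .$$
The theorem follows. □

## Appendix 4: An approximate system and its linearization

From now on G1 and E1–E3 hold, and $\Sigma=\mathrm{Id}$. Note that $O_\prec(n^{-\mathsf e})$ implies $o_L(n^{-1/4})$. For deterministic $B$, the standard bound on quadratic forms in independent variables [2, Lemma B.26] gives
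$$\|x^\top Bx-n^{-1}\operatorname{tr}B\|_{L_k}\le K_k\|B\|_F/n.\tag{17}$$
The same bound holds for a column of $A$ in place of $x$.

A bar over $U$, $U^2$ or $U'$ denotes the average over $(\epsilon_i,\lambda_i)$. If $\mathsf p$ is the density of $\epsilon_i$, integration by parts gives $\overline{U'}=\mathbf E_\lambda\big[\lambda\int U\,d\mathsf p(\epsilon)\big]$. Since $\mathsf p$ has bounded variation, each of $\overline U$, $\overline{U^2}$ and $\overline{U'}$ has a bounded Lipschitz gradient in $(h,c)$. In particular, $\xi$ and $\nu$ are bounded and Lipschitz on $[0,\infty)^2$. They are smooth for $R>0$, because $\partial_cU^k=-\frac k{k+1}\partial_hU^{k+1}$ and derivatives in $h$ can be moved onto the Gaussian density.

Let $w^\circ$ minimize $F$ subject to $w_j=0$, and let $u_l^\circ=f_l'(x_l\cdot w^\circ)$. These are independent of the $j$th column $A_j$ of $A$. The minimum of $F$ at given $w_j$ is a $\tau$-strongly convex function of $w_j$, with derivative $\tau b_j+A_j\cdot u^\circ$ at zero. Hence, for any subset of the observations,
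$$w_j=O_L(1+|b_j|),\qquad\text{and}\quad a:=w/\sqrt n\ \text{ satisfies }\ \|a\|_\infty\prec n^{-\mathsf e}.\tag{18}$$

**Lemma 3.5** *In the setting of Appendix 2, with $\ell=x\cdot b$,*
$$\big(f''(t^+)\,x^\top Q^+x,\ \ u^+t^+,\ \ u^+\ell\big)=\phi(h,\ell,q)+o_L(n^{-1/2}),$$
*where $\phi(h,\ell,q)=(qU',\ U(h-qU),\ U\ell)$ and $U=U(h,q)$.*

*Proof* By (13), $t^+=h-z\cdot e-qu^+$, so $u^+=U(h-z\cdot e,q)$. By (12), $\bar q=q-z^\top(\bar D-D)z+O_\prec(n^{-1})$. Put $V=\sum_lT_lz_l^3=O_L(n^{-1/2})$. Lemma 3.2 and (11) give
$$z\cdot e=\tfrac12u^2V+o_L(n^{-1/2}),\qquad z^\top(\bar D-D)z=-uV+o_L(n^{-1/2}).$$
In view of (8) and (12), it suffices to show that $\sqrt nV\to0$ in probability.

Condition on the base. By Lemma 3.1, the entries of $AQ$ are $\prec n^{-1/2}$. So the conditional mean of $V$ is
$$n^{-3/2}\sum_{l,j}T_l\mu_j(AQ)_{lj}^3\prec n^{-1}.$$
Setting $x(j)$ to zero changes $V$ by $-3x(j)(QA^\top y)_j+O_\prec(n^{-3/2})$, where $y_l=T_lz_l^2$ and $\|y\|\prec n^{-1/2}$. By the Efron–Stein inequality, the conditional variance is $\prec n^{-2}$. □

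Let $S=(R,m,C)=n^{-1}(\|w\|^2,\ b\cdot w,\ \operatorname{tr}Q)$ for the full problem, so that $R=\|\widehat\beta-\beta_0\|^2$. A superscript $(i)$ indicates that observation $i$ is removed, and $\mathbf E^{(i)}$ denotes conditioning on the other observations. By Lemma 3.3, $S-S^{(i)}=o_L(n^{-1/2})$.

Let $\xi_i,\nu_i$ be the $i$th terms of the averages defining $\xi,\nu$, evaluated at $(R,C)$. Put
$$\Gamma_i(S)=(C\xi_i,\ R\xi_i-C\nu_i,\ m\xi_i).$$
This is the mean of $\phi(h,\ell,C)$ when $(h,\ell)$ is centered Gaussian with $\operatorname{var}h=R$ and $\operatorname{cov}(h,\ell)=m$.

Let $\Xi_i$ be the left side in Lemma 3.5, for observation $i$ added to all the others, minus $\Gamma_i(S)$. Then $\Xi_i=O_L(1)$. Lemma 3.5, (17), and the first-order bounds (23) and (25) give
$$\mathbf E^{(i)}\Xi_i\prec n^{-\mathsf e}.$$

Take the trace of $Q(\tau+A^\top DA)=\mathrm{Id}$, and the inner products of $\nabla F(w)=0$ with $w$ and with $b$. This gives the exact identity
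$$N:=\frac1n\sum_i\Xi_i=\Big(\kappa-C(\tau+\xi),\ \ C\nu-(\tau+\xi)R-\tau m,\ \ -(\tau+\xi)m-\tau s^2\Big),\tag{19}$$
with $\xi,\nu$ evaluated at $(R,C)$.

**Proposition 3.6** *The assertions of Theorem 2.1 about (3), $J$ and the convergence of the constants hold. Moreover, $S=(r^2,-\theta s^2,c)+o_L(n^{-1/4})$ and*
$$R-r^2=\pi\cdot N+o_L(n^{-1/2}),\qquad\pi=c^{-1}(\zeta,\,-\gamma,\,\gamma\theta).\tag{20}$$

*Proof* Let $V$ be one coordinate of $N$, and let $V^{(i)}$ be the same function of $S^{(i)}$, as given by (19). Then $V-V^{(i)}=o_L(n^{-1/2})$. In $\mathbf EV^{2k}$, write one factor $V$ as an average over $i$. In the $i$th term, replace the other factors by $V^{(i)}$ and apply $\mathbf E^{(i)}$. With $y=\|V\|_{L_{2k}}+n^{-1/2}$, Hölder's inequality gives
$$\mathbf EV^{2k}\le y^{2k-1}o(n^{-1/4})+y^{2k-2}o(n^{-1/2}).$$
Therefore $N=o_L(n^{-1/4})$.

System (3) is the equation $P(r^2,c)=0$, where
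$$P(R,C)=\Big(\tau+\xi-\frac\kappa C,\ \ \frac{\kappa R}{C^2}-\nu-\frac{\tau^2s^2}\kappa\Big).$$
The Jacobian of $P$ at a solution is $J$.

When $|N|$ is small, (19) confines $S$ to a compact set on which $C$ is bounded away from zero. Eliminating $m$ from (19) gives
$$P(R,C)=\Big(-\frac{N_1}C,\ \ \frac{RN_1}{C^2}-\frac{N_2}C+\frac{\tau^2s^2+\tau N_3}{\kappa-N_1}-\frac{\tau^2s^2}\kappa\Big).$$
Since $N\to0$ in probability, the limit of $P$ as $n\to\infty$ has a zero. By Lemma 3.12, this zero is unique, has $R>0$, and has an invertible Jacobian. The implicit function theorem gives solutions of (3) that converge to it. They are unique by the same lemma, and all the constants converge.

On an event $\{|N|\le K^{-1}\}$ we now have $|S-(r^2,-\theta s^2,c)|\le K|N|$ and
$$R-r^2=\alpha P_1(R,C)+\gamma P_2(R,C)+O(|N|^2)=\pi\cdot N+O(|N|^2).$$
The complement of this event has probability smaller than any power of $n$, and $S=O_L(1)$. □

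**Lemma 3.7** *For the full problem,*
$$\frac{2v\cdot w}n=\alpha+o_L(1),\qquad\frac{v\cdot b}n=-\frac{\gamma\theta s^2}c+o_L(1),\qquad\frac{\operatorname{tr}M}n=\gamma+o_L(1).$$

*Proof* Add $\frac\vartheta2\|w\|^2$ to $F$, with $\vartheta=n^{-1/4}$. This is the same model with parameters $\tau+\vartheta$ and $\tau\beta_0/(\tau+\vartheta)$. It adds $\vartheta$ to $P_1$ and leaves $P_2$ unchanged. So $(r^2,c)$ moves by $-\vartheta(\alpha,\gamma)+O(\vartheta^2)$. By Proposition 3.6, the vector $n^{-1}(\|w\|^2,b\cdot w,\operatorname{tr}Q)$, with the original $b$, moves by
$$-\vartheta\,\big(\alpha,\ -\gamma\theta s^2/c,\ \gamma\big)+o_L(\vartheta).$$

We compute the same change directly. The gradient of the new objective at $w-\vartheta v$ is $A^\top y-\vartheta^2v$, with $|y_l|\le\Lambda_l\vartheta^2g_l^2$. By (7), the new minimizer is within $O_\prec(\vartheta^2\sqrt n)$ of $w-\vartheta v$. Comparing the two computations gives the first two claims.

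By (14) and $g_l=O_L(1)$, the entries of $D$ change by $-\vartheta T_lg_l+o_L(\vartheta)$, plus a vector of norm $\prec\vartheta^2\sqrt n$. The matrix $Q^{-1}$ also gains $\vartheta\,\mathrm{Id}$. By the second-order resolvent identity, $n^{-1}\operatorname{tr}Q$ changes by $-\vartheta\,n^{-1}\operatorname{tr}M+o_L(\vartheta)$. This gives the third claim. □

The problem with one observation or one predictor removed is again an instance of our model. Its parameters differ from the original ones by $O(n^{-2\mathsf e})$. So Proposition 3.6 and Lemma 3.7 apply to it with the same $r,c,\alpha,\gamma$. The bounds are uniform in the removed index, since they hold along every sequence of indices. The same remark applies to the next lemma with one observation removed.

## Appendix 5: Leaving out a predictor

**Lemma 3.8** *Write $\beta_j=\beta_0(j)$. Up to errors $o_L(n^{-1/2})$,*
$$\begin{aligned}\sum_j\mu_ja_j^3&=-\theta^3s_3-3\theta\sigma^2s_1,&\qquad\sum_j\mu_ja_j^2\beta_j&=\theta^2s_3+\sigma^2s_1,\\ \frac1n\sum_j\mu_jQ_{jj}a_j&=-\theta cs_1,&\frac1n\sum_j\mu_jQ_{jj}\beta_j&=cs_1.\end{aligned}\tag{21}$$

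*Proof* Fix $j$, and mark with $\circ$ the quantities of the problem in which $w_j=0$ and column $j$ is deleted. Put
$$y=(\mathrm{Id}-A^\circ Q^\circ A^{\circ\top}D^\circ)A_j,\qquad\hat\xi=A_j^\top D^\circ y\ge0,\qquad \varpi=-\frac{\tau b_j+A_j\cdot u^\circ}{\tau+\hat\xi}.$$
By independence, $\|y\|_\infty\prec n^{-1/2}$ and $\varpi\prec n^{1/2-\mathsf e}$.

Consider the point whose $j$th coordinate is $\varpi$ and whose other coordinates are $w^\circ-\varpi Q^\circ A^{\circ\top}D^\circ A_j$. Its image under $A$ is $t^\circ+\varpi y$. In the expansion of $\nabla F$ at this point, the constant and linear terms cancel, and the remainder has norm $\prec n^{1/2-2\mathsf e}$. By (7), the point is within $O_\prec(n^{1/2-2\mathsf e})$ of $w$.

It follows that $w_j=\varpi+o_L(1)$ and $\|D-D^\circ\|\prec n^{1/2-2\mathsf e}$. By the Schur complement formula, $Q_{jj}=(\tau+\hat\xi)^{-1}+o_L(1)$.

Let $\bar q_l$ be the quantity $\bar q$ of (12) for observation $l$ in the reduced problem. By (12), (17) and Proposition 3.6, $\bar q_l=c+o_L(n^{-1/4})$. Also, by (17) and (12),
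$$\hat\xi=\frac1n\sum_l\frac{D_{ll}^\circ}{1+D_{ll}^\circ\bar q_l}+O_\prec(n^{-1/2}),\qquad \frac{p-1}n-\tau C^\circ=\frac1n\sum_l\frac{D_{ll}^\circ\bar q_l}{1+D_{ll}^\circ\bar q_l}.$$
Hence $(\tau+\hat\xi)^{-1}=c/\kappa+o_L(n^{-1/4})$. As $|b_j|=O(n^{1/4})$, we obtain
$$Q_{jj}=\frac c\kappa+o_L(1),\qquad w_j+\theta b_j=-\frac c\kappa A_j\cdot u^\circ+o_L(1).$$

By (10), Proposition 3.6 and (25), $\mathbf E\|u^\circ\|^2/n=\nu(r^2,c)+o(1)$. Since $A_j$ is independent of $u^\circ$, the first three moments of $w_j+\theta b_j$ are $o(1)$, $\sigma^2/\kappa+o(1)$ and $o(1)$, uniformly in $j$.

By (18), we may replace $Q_{jj}$ by $c/\kappa$ in (21). The last identity is then exact. The other three hold in expectation up to $o(n^{-1/2})$, because $\sum_j(1+b_j^2)=O(n)$.

It remains to bound their fluctuations. The sums $\sum\mu_jw_j^3$, $\sum\mu_jb_jw_j^2$ and $\sum\mu_jw_j$ have gradients of norm $\prec n^{1-\mathsf e}$ at $w^{(i)}$. Their Hessians have norm $\prec n^{1/2-\mathsf e}$ between $w^{(i)}$ and $w$. By (10), adding observation $i$ changes each sum by $O_\prec(n^{1/2-\mathsf e})$. By Burkholder's inequality, the fluctuations are $O_\prec(n^{1-\mathsf e})$. After division by $n^{3/2}$, this is $o_L(n^{-1/2})$. □

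## Appendix 6: Last steps of the proof

### On the conditional mean of the noise

**Lemma 3.9** *We have $\frac1n\sum_i\mathbf E^{(i)}[\pi\cdot\Xi_i]=\mathsf As_3+\mathsf Bs_1+o_L(n^{-1/2})$.*

*Proof* Take as base all observations but the $i$th, and omit the superscript $(i)$ from $S$ and $a$. Then $h=a\cdot\mathcal X_i$ and $\ell=\beta_0\cdot\mathcal X_i$. By Lemma 3.5, up to $o_L(n^{-1/2})$ the $i$th term is $\mathbf E^{(i)}\Psi(h,\ell,q)-\pi\cdot\Gamma_i(S)$, where
$$\Psi(h,\ell,q)=\frac qc\big(\zeta\overline{U'}+\gamma\overline{U^2}\big)-\frac\gamma c(h-\theta\ell)\overline U,\qquad U=U(h,q).$$
By (17), $q-C=O_L(n^{-1/2})$, and $C=c+o_L(1)$. The barred functions have Lipschitz gradients, so
$$\Psi(h,\ell,q)=\Psi(h,\ell,C)+(q-C)\,\partial_q\Psi(h,\ell,c)+o_L(n^{-1/2}).\tag{22}$$

*First term of (22).* Put $\mathsf k_3=\sum\mu_ja_j^3$ and $\mathsf k_{21}=\sum\mu_ja_j^2\beta_j$; both are $\prec n^{-\mathsf e}$. By (24),
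$$\mathbf E^{(i)}[(h-\theta\ell)\overline U]=(R-\theta m)\mathbf E^{(i)}\overline{U'}+\tfrac12(\mathsf k_3-\theta\mathsf k_{21})\mathbf E^{(i)}\partial_h\overline{U'}+O_\prec(n^{-2\mathsf e}).$$
Apply (26) to $\overline{U'}$ and $\overline{U^2}$, and (25) to $\partial_h\overline{U'}$. The leading terms add up to $\pi\cdot\Gamma_i(S)$. In the coefficients of $\mathsf k_3$ and $\mathsf k_{21}$, Proposition 3.6 lets us replace $S$ by $(r^2,-\theta s^2,c)$ at a cost of $o_L(n^{-1/2})$. Here the event $R<r^2/2$ has probability smaller than any power of $n$ and can be discarded.

Recall that $\gamma(r^2+\theta^2s^2)/c=\alpha+\zeta$. Substituting (21) and averaging over $i$, the correction terms give
$$\Big(\frac{\theta^3s_3}6+\frac{\theta\sigma^2s_1}2\Big)(\alpha\mathsf u_{1,4}-\gamma\mathsf u_{2,3})+\frac\gamma c\big(\theta^3s_3+2\theta\sigma^2s_1\big)\mathsf u_{1,2}+o_L(n^{-1/2}).$$

*Second term of (22).* The conditional covariances of $q-C$ with $h$ and $\ell$ are the two sums in the second line of (21). Apply Lemma 3.11 conditionally, with $B=Q/\sqrt n$, and integrate by parts under the Gaussian law. The conditional mean of the second term is
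$$s_1\,\mathbf E\big[(\partial_\ell-\theta\partial_h)\,c\,\partial_q\Psi(h,\ell,c)\big]+o_L(n^{-1/2}),$$
where now $(h,\ell)$ is as in (5). By (8), at $q=c$,
$$c\,\partial_q\Psi=\zeta\overline{U'}+\gamma\overline{U^2}-\frac{c\zeta}2\partial_h^2\overline{U^2}-\frac{2c\gamma}3\partial_h\overline{U^3}+\frac\gamma2(h-\theta\ell)\partial_h\overline{U^2}.$$
After averaging over $i$, the contribution is therefore
$$\theta s_1\Big[-\zeta\mathsf u_{1,2}-2\gamma\mathsf u_{2,1}-\frac{c\alpha}2\mathsf u_{2,3}+\frac{2c\gamma}3\mathsf u_{3,2}\Big]+o_L(n^{-1/2}).$$
Adding the two contributions gives (6). □

### Proof of Theorem 2.1

Let $V_i=\pi\cdot\Xi_i-\mathbf E^{(i)}[\pi\cdot\Xi_i]$. By (20) and Lemma 3.9,
$$W=n^{-1/2}\sum_iV_i+o_L(1).$$
Define $W^{(i)}$ like $W$, with $R^{(i)}$ in place of $R$. By (15), (17) and Lemma 3.7,
$$\sqrt n\,(W-W^{(i)})=G-G^{(i)}=\gamma U^2-2U\,x_i\cdot v^{(i)}+o_L(1),\qquad U=U_i(h,c).$$
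Up to $o_L(1)$, the variable $V_i$ is $\pi\cdot\phi(h,\ell,c)$ minus its conditional mean. As a function of $(h,\ell)$, the expression $\pi\cdot\phi(h,\ell,c)$ is the variable $\Phi_i+\zeta U_i'$ of (5).

By Lemma 3.7, the conditional covariances of $2x_i\cdot v^{(i)}$ with $h$ and $\ell$ are $\alpha+o_L(1)$ and $-2\gamma\theta s^2/c+o_L(1)$. In the Gaussian model of (5), the linear combination of $h$ and $\ell$ with these covariances is
$$\frac\gamma c(h-\theta\ell)-\frac\zeta\sigma Z_2 .$$
Lemma 3.11 therefore shows that $\mathbf E^{(i)}[V_i(G-G^{(i)})]$ equals the $i$th covariance in (5), up to $o_L(1)$.

Let $\chi$ have bounded first and second derivatives. Since $\mathbf E[V_i\chi(W^{(i)})]=0$, Taylor's formula gives
$$\mathbf E[W\chi(W)]=\varsigma^2\,\mathbf E\chi'(W)+o(1)\big(1+\|\chi(W)\|_{L_2}\big).$$
The choices $\chi=1$ and $\chi(y)=y$ give $\mathbf EW\to0$ and $\mathbf EW^2\to\varsigma_\infty^2$. Complex exponentials show that the characteristic function $\varphi$ of any limit point of $W$ solves $\varphi'(y)=-\varsigma_\infty^2y\varphi(y)$. Hence $W\Rightarrow\mathcal N(0,\varsigma_\infty^2)$.

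*Positivity of the variance.* Suppose the error densities are symmetric and unimodal, and give all constants their limiting values. By [9, Lemma 3.39], the function
$$c\mapsto\big\langle\mathrm{prox}(c\lambda^2\rho)'(\epsilon+r\lambda Z)\big\rangle=1-c\,\xi(r^2,c)$$
is then nonincreasing. So $J_{12}=(\tau+\partial_c(c\xi))/c>0$. By Lemma 3.12, both $\alpha=J_{22}/\det J$ and $\gamma=-J_{12}/\det J$ are positive.

By orthogonality, $\operatorname{var}G\ge\sum_i\operatorname{var}\mathbf E[G-G^{(i)}\mid\epsilon_i,\lambda_i]$. By the expansion above and Lemma 3.11, this conditional mean is
$$\mathbf E_Z\big[(\gamma U_i^2-\alpha U_i')(rZ,c)\big]+o_L(1).$$
For $\lambda_i\ne0$, the main term is a Gaussian convolution, hence analytic in $\epsilon_i$. If it were constant on a set of positive Lebesgue measure, $\gamma U_i^2-\alpha U_i'$ would be constant in $h$.

But this function is nonpositive at the zero of $U_i$. It has a positive limit along a sequence $h\to\infty$ on which $U_i'\to0$. So each triplet in E2 contributes a positive variance, and $\varsigma_\infty>0$. □

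## Appendix 7: Miscellaneous results

### Two Gaussian approximations

Let $\mathcal X$ be distributed as in E1, let $a$ be a deterministic vector, and put $h=a\cdot\mathcal X$. Below, $\|\chi^{(k)}\|_\infty$ is the Lipschitz constant of $\chi^{(k-1)}$.

**Lemma 3.10** *We have*
$$\mathbf E[\mathcal X(j)\chi(h)]=a_j\mathbf E\chi'(h)+O\big(a_j^2\|\chi''\|_\infty\big),\tag{23}$$
$$\mathbf E[\mathcal X(j)\chi(h)]=a_j\mathbf E\chi'(h)+\tfrac12\mu_ja_j^2\mathbf E\chi''(h)+O\big(|a_j|^3\|\chi'''\|_\infty\big),\tag{24}$$
$$\mathbf E\chi(h)=\mathbf E\chi(\|a\|Z)+O\big(\|a\|_\infty\|\chi'\|_\infty\big),\tag{25}$$
*and, for $a\neq0$,*
$$\mathbf E\chi(h)=\mathbf E\chi(\|a\|Z)+\frac{\sum_j\mu_ja_j^3}{6\|a\|^3}\,\mathbf E\big[\mathrm{He}_3(Z)\chi(\|a\|Z)\big]+O\big(\|a\|_\infty^2\|\chi''\|_\infty\big).\tag{26}$$

*Proof* The first two follow by expanding both sides in $\mathcal X(j)$. For the others, rescale so that $\|a\|=1$. The solution of Stein's equation $H'(y)-yH(y)=\chi(y)-\mathbf E\chi(Z)$ satisfies $\|H^{(k+1)}\|_\infty\le2\|\chi^{(k)}\|_\infty$ for $k\ge1$ [7]. Applying (23) to $H$ gives (25). Applying (24) to $H$ gives
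$$\mathbf E\chi(h)-\mathbf E\chi(Z)=-\tfrac12\sum_j\mu_ja_j^3\,\mathbf EH''(h)+O\big(\|a\|_\infty^2\|\chi''\|_\infty\big).$$
Now apply (25) to $H''$, and use $\mathbf EH''(Z)=-\frac13\mathbf E[\mathrm{He}_3(Z)\chi(Z)]$. □

**Lemma 3.11** *Let $\ell=\beta\cdot\mathcal X$ and $V=y\cdot\mathcal X+\mathcal X^\top B\mathcal X-\operatorname{tr}B$. Suppose that $\|a\|,\|\beta\|,\|y\|,\|B\|_F$ are bounded and that $\|a\|_\infty,\|\beta\|_\infty,\|B\|$ tend to zero. Let $\chi$ be continuous with polynomial growth. Then $\mathbf E\chi(h,\ell)$ and $\mathbf E[V\chi(h,\ell)]$ change by $o(1)$ when $(V,h,\ell)$ is replaced by the centered Gaussian vector with the same covariance.*

*Proof* Pass to a subsequence along which the covariance converges. All moments are bounded, so it suffices to compare Fourier transforms. Take $\chi=e^{\mathrm ik\cdot\mathcal X}$, where $k$ is a fixed linear combination of $a$ and $\beta$. Then $\mathbf E\chi=e^{-\|k\|^2/2}+o(1)$.

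Under the complex product measure with density $\chi/\mathbf E\chi$, the variables $\mathcal X(j)$ and $\mathcal X(j)^2-1$ have means $\mathrm ik_j+O(k_j^2)$ and $\mathrm i\mu_jk_j+O(k_j^2)$. Hence
$$\frac{\mathbf E[V\chi]}{\mathbf E\chi}=\mathrm i\sum_j(y_j+\mu_jB_{jj})k_j+O(\|k\|_\infty+\|B\|)=\mathrm i\operatorname{cov}(V,k\cdot\mathcal X)+o(1),$$
which is the Gaussian value. □

We use this lemma conditionally, with coefficients that satisfy its hypotheses in probability. The error then tends to zero in probability and is $O_L(1)$, so it is $o_L(1)$.

### An analytic result

**Lemma 3.12** *Under G1 and E2, system (3) has at most one solution with $r\ge0$ and $c>0$. At a solution, $r>0$, $J_{22}<0$ and $\det J<0$. The same holds for the limiting system.*

*Proof* The errors have densities and each $\psi_i$ vanishes only at zero. So $\nu>0$, and hence $r>0$. Put $y=\tau^2s^2/\kappa$, so that (3) reads $\xi=\kappa/c-\tau$ and $\nu+y=\kappa r^2/c^2$.

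Let $(r,c)$ and $(\hat r,\hat c)$ be solutions, and write $U=U(rZ,c)$ and $\hat U=U(\hat rZ,\hat c)$. Since $U=f'(rZ-cU)$ and $f'$ is nondecreasing,
$$\begin{aligned}0&\le\big\langle(U-\hat U)(rZ-cU-\hat rZ+\hat c\hat U)\big\rangle\\&=-\tau(r-\hat r)^2+(c+\hat c)\Big[\langle U\hat U\rangle+y-\sqrt{(\nu+y)(\hat\nu+y)}\Big].\end{aligned}$$
The bracket is nonpositive by the Cauchy–Schwarz inequality, so $r=\hat r$. By (8), $\partial_c(c^2\nu)=2c\langle U^2(1-cU')\rangle>0$. The second equation of (3) then forces $c=\hat c$.

Finally, Gaussian integration by parts and (3) give
$$J_{22}=-\frac2c\big(\langle U^2(1-cU')\rangle+y\big)<0,\qquad (2r^2,\ c)\,J\binom{2r^2}c=2\tau r^2+2\big\langle U'(rZ,c)\,(rZ-cU)^2\big\rangle>0 .$$
So $J$ is indefinite, and $\det J<0$. □
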